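# Zero Sets of the QMaxCal Regularizers: A Short Proof via a Shift of the Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A continuously monitored quantum system emits a classical record whose drift reflects its exposure to the environment. Moody et al. (2026) penalize this drift with two regularizers. For dephasing and decay channels, they prove that the *Wiener KL* vanishes exactly on the joint kernel of the Lindblad operators, and the *drift variance* exactly on decoherence-free evolutions. Their proof computes Itô differentials of expectation values, separately for each type of channel. We give a proof with one lemma and no such computation. If the drift of a channel $L$ is a constant $c$, a brief shift of the noise moves the state along the flow $e^{s(L-c/2)}$. States have length one, so this orbit is bounded, and the state must be a sum of eigenvectors of $L$ whose eigenvalues have real part $c/2$. The full theorem follows at every local-oscillator phase, and so does its heterodyne version. The proof uses neither Itô's formula nor quadratic variation, and it covers nilpotent channels of any order.

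## 1 Introduction

Control protocols that reach the same target can differ greatly in how much decoherence they suffer on the way. The best protected ones stay in a *decoherence-free subspace* (DFS), where each Lindblad operator acts as a scalar (Lidar et al., 1998). The QMaxCal method of Moody et al. (2026) looks for such protocols by penalizing the drift of the homodyne record. Its justification is their zero-set theorem, which says that a penalty is zero only when the evolution is protected.

The difficulty is that the drift at one instant is a single expectation value. For $L=\sigma_z$ or $L=\sigma_-$, it vanishes on a whole great circle of the Bloch sphere. Any proof must therefore use the way the noise moves the state. Moody et al. do this by following suitable observables along the trajectory. We follow the state vector itself, and use only that it cannot leave the unit ball.

This paper contains two results:

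1. A **short proof of the zero-set theorem** (Theorem 1) under its original assumptions. A single lemma, valid for every Lindblad operator, handles both channel types and both regularizers.
2. A **wider range of validity from the same lemma**. It gives the heterodyne result of Moody et al. (Corollary 3), and it extends the homodyne converses to channels such as collective decay.

## 2 Related Work

**The original proof.** The only earlier proof we know is that of Moody et al. (2026, Appendix D). It derives an Itô rule for expectation values, and shows that a constant semimartingale has no diffusion part by using the theorem that continuous martingales of finite variation are constant. For dephasing, the diffusion coefficient of the drift is then identified as a variance. For decay, a second round of the argument is applied to $L^\dagger L$. We use none of these steps.

**Noise as a control.** The idea of steering a diffusion through its noise belongs to the support theorem of Stroock and Varadhan (1972). It also appears in the invariance theorems of Da Prato and Frankowska (2004) and Buckdahn et al. (2010). Mirrahimi and van Handel (2007), Ticozzi et al. (2011) and Fagnola and Mora (2014) apply it to quantum trajectories. We borrow the idea but invoke none of these results. The relevant noise term is linear here, so taking one expectation suffices.

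**Exponential weights.** Averaging a quantum trajectory against an exponential of the signal gives a linear differential equation. This is the standard route to generating functionals of measurement records (Barchielli and Gregoratti, 2009; Tilloy, 2018). We use the same device on the state vector, with the weight concentrated on a short interval.

## 3 Background

### 3.1 Open quantum systems and quantum trajectories

The setting is that of Moody et al. (2026, Appendix D). Fix $T>0$, Lindblad operators $L_1,\dots,L_K$ on $\mathbb C^N$, and a Hamiltonian $H(t)=H_0+\sum_a u_a^{(\theta)}(t)H_a$ with bounded measurable controls. Channel $k$ is monitored at local-oscillator (LO) phase $\phi_k$. Put

$$
\tilde L_k=e^{-i\phi_k}L_k,\qquad X_k=\tilde L_k+\tilde L_k^\dagger,\qquad \alpha_k(t)=\psi(t)^\dagger X_k\,\psi(t).
$$

The records are $dI_k=\alpha_k\,dt+dW_k$, where $W$ is a standard $K$-dimensional Brownian motion for a filtration $(\mathcal F_t)$ under the measure $P_\theta$. The state $\psi$ is the continuous, adapted, unit-norm solution of the stochastic Schrödinger equation (SSE)

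$$
d\psi=\mu\,dt+\sum_{j=1}^K\big(\tilde L_j-\tfrac12\alpha_j\big)\psi\,dW_j, \tag{1}
$$

where $\mu=-iH\psi-\frac12\sum_j(\tilde L_j^\dagger\tilde L_j-\alpha_j\tilde L_j+\frac14\alpha_j^2)\psi$. All we need to know about $\mu$ is that $\|\mu\|\le C$ for some constant $C$.

We write $\mathbb E$ for expectation under $P_\theta$ and $\rho(t)=\mathbb E[\psi(t)\psi(t)^\dagger]$ for the density matrix. Matrices carry the operator norm.

### 3.2 Girsanov's theorem for a constant shift

We need only the most elementary case of Girsanov's theorem, which goes back to Cameron and Martin (1944). Fix a channel $k$, an interval $[t,t+h]\subseteq[0,T]$ and $v\in\mathbb R$. Define

$$
dQ=Z\,dP_\theta,\qquad Z=\exp\!\big(v\,[W_k(t+h)-W_k(t)]-\tfrac12v^2h\big).
$$

Then $Q$ is a probability measure that agrees with $P_\theta$ on $\mathcal F_t$ and gives $W_k$ the drift $v$ on the interval. Precisely, for bounded progressively measurable $f$ and $0\le u\le h$,

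$$
\mathbb E_Q\int_t^{t+u}f\,dW_j=\delta_{jk}\,v\;\mathbb E_Q\int_t^{t+u}f\,dr. \tag{2}
$$

This follows directly from the definition of the Itô integral. Take $f=\xi\,\mathbf 1_{(a,b]}$ with $\xi$ bounded and $\mathcal F_a$-measurable. Independence of increments reduces (2) to the identity $\mathbb E[Ge^{vG-v^2\tau/2}]=v\tau$ for a centered Gaussian $G$ of variance $\tau=b-a$. Linear combinations of such $f$ are dense, and both sides of (2) are continuous in the $L^2(P_\theta\otimes dt)$ norm, by the Itô isometry and $Z\in L^2(P_\theta)$.

## 4 Methods

### 4.1 The Wiener KL and drift-variance regularizers

For $c\in\mathbb R^K$, let

$$
D(c)=\frac12\sum_{k=1}^K\mathbb E\int_0^T\big(\alpha_k(t)-c_k\big)^2\,dt. \tag{3}
$$

The two regularizers (Moody et al., 2026, Eqs. 8 and 9) are

$$
\mathrm{KL}_{\mathrm W}=D(0),\qquad R_{\mathrm{DV}}=D(\bar\alpha),\qquad\text{where }\ \bar\alpha_k=\frac1T\,\mathbb E\int_0^T\alpha_k(t)\,dt.
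$$

Their interpretation as KL divergences plays no part in either proof of the theorem.

### 4.2 The zero sets of the regularizers

A trajectory is a *DFS evolution* if $L_k\psi(t)=\ell_k\psi(t)$ for every $k$ and every $t\in[0,T]$. Here the $\ell_k\in\mathbb C$ are deterministic constants, shared by all trajectories.

**Theorem 1 (Zero sets; Moody et al., 2026).** *Fix any LO phases.*

*(a) If almost surely $\psi(t)\in\bigcap_k\ker L_k$ for all $t$, then every $\alpha_k$ vanishes identically and $\mathrm{KL}_{\mathrm W}=0$.*

*(b) If almost every trajectory is a DFS evolution, then $R_{\mathrm{DV}}=0$.*

*(c) Assume that each channel has $X_k\ne0$ and satisfies either $L_k=L_k^\dagger$ (dephasing) or $L_k^2=0$ (decay).*

- *(i) If $R_{\mathrm{DV}}=0$, then almost every trajectory is a DFS evolution, and $\ell_k=0$ on the decay channels.*
- *(ii) If $\mathrm{KL}_{\mathrm W}=0$, then almost surely $\psi(t)\in\bigcap_k\ker L_k$ for all $t$.*

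The complete proof is in Appendix A.

**Idea of the proof.** If $\alpha_k$ equals a constant $c$, the $k$-th noise term in (1) is $M\psi\,dW_k$, with the fixed matrix $M=\tilde L_k-c/2$. Give $W_k$ the drift $s/h$ for a short time $h$. On average, this applies $e^{sM}$ to the state, and the rest of the SSE contributes only $O(h)$. An average of unit vectors has length at most one, so the orbit of the state under $e^{sM}$ is bounded. For the channels in (c), a nonzero vector with a bounded orbit is an eigenvector.

## 5 Conclusion

The converses in the zero-set theorem follow from one linear differential equation and the normalization of the state. This replaces the Itô rule for observables, the lemma on constant semimartingales, and the separate computations for dephasing, decay and heterodyne detection. It also shows that the assumptions $L_k=L_k^\dagger$ and $L_k^2=0$ are needed only to locate the spectrum.

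**Limitations.** Like the original, our proof concerns finite-dimensional systems and diffusive pure-state trajectories. It describes exact zeros, and we make no claim about small positive values of the penalties.

## References

A. Barchielli and M. Gregoratti. *Quantum Trajectories and Measurements in Continuous Time: The Diffusive Case*. Lecture Notes in Physics 782, Springer, 2009.

R. Buckdahn, M. Quincampoix, C. Rainer and J. Teichmann. Another proof for the equivalence between invariance of closed sets with respect to stochastic and deterministic systems. *Bull. Sci. Math.* 134:207–214, 2010.

R. H. Cameron and W. T. Martin. Transformations of Wiener integrals under translations. *Ann. of Math.* 45:386–396, 1944.

G. Da Prato and H. Frankowska. Invariance of stochastic control systems with deterministic arguments. *J. Differential Equations* 200:18–52, 2004.

F. Fagnola and C. Mora. On the relationship between a quantum Markov semigroup and its representation via linear stochastic Schrödinger equations. arXiv:1405.6374, 2014.

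D. A. Lidar, I. L. Chuang and K. B. Whaley. Decoherence-free subspaces for quantum computation. *Phys. Rev. Lett.* 81:2594, 1998.

M. Mirrahimi and R. van Handel. Stabilizing feedback controls for quantum systems. *SIAM J. Control Optim.* 46:445–467, 2007.

M. Moody, Z. Mensch, M. C. N. Cheng, P. G. Bolhuis and M. Welling. QMaxCal: Decoherence-aware quantum optimal control via Girsanov's theorem. arXiv:2606.19947, 2026.

D. W. Stroock and S. R. S. Varadhan. On the support of diffusion processes with applications to the strong maximum principle. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* III:333–359, 1972.

F. Ticozzi, K. Nishio and C. Altafini. Stabilization of stochastic quantum dynamics via open and closed loop control. arXiv:1110.1020, 2011.

A. Tilloy. Exact signal correlators in continuous quantum measurements. arXiv:1712.05725, 2018.

## Appendix A. Proof of Theorem 1

**Notation.** For a matrix $J$ and $c\in\mathbb R$, let

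$$
E(J,c)=\bigoplus_{\operatorname{Re}\lambda=c/2}\ker(J-\lambda).
$$

**Lemma 2 (Constant drift).** *Let $L_k$ be arbitrary and $c\in\mathbb R$. If $\alpha_k=c$ holds $(P_\theta\otimes dt)$-almost everywhere, then almost surely $\psi(t)\in E(\tilde L_k,c)$ for all $t\in[0,T]$.*

*Proof.* Put $M=\tilde L_k-c/2$ and fix $t<T$.

*Step 1 (the orbit is bounded).* Let $s\in\mathbb R$ and $0<h\le T-t$. Take $Q$ as in Section 3.2 with $v=s/h$, and set

$$
m(u)=\mathbb E_Q\big[\psi(t+u)\,\psi(t)^\dagger\big],\qquad 0\le u\le h.
$$

Then $m(0)=\rho(t)$ and $\|m(h)\|\le1$. Integrate (1) from $t$ to $t+u$, multiply on the right by the $\mathcal F_t$-measurable row vector $\psi(t)^\dagger$, and apply (2). This gives

$$
m(u)=\rho(t)+\int_0^u\Big(\frac sh\,M\,m(r)+b(r)\Big)dr,
$$

where $b(r)=\mathbb E_Q[\mu(t+r)\psi(t)^\dagger]$ has norm at most $C$. By variation of constants,

$$
m(h)=e^{sM}\rho(t)+\int_0^h e^{(1-r/h)sM}\,b(r)\,dr.
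$$

The integral has norm at most $Ch\,e^{|s|\|M\|}$. Letting $h\to0$, we obtain

$$
\boxed{\ \|e^{sM}\rho(t)\|\le1\quad\text{for all }s\in\mathbb R.\ } \tag{4}
$$

*Step 2 (bounded orbits come from eigenvectors).* Let $I=\sum_\lambda\Pi_\lambda$ be the decomposition along the generalized eigenspaces of $\tilde L_k$. Then

$$
\Pi_\lambda e^{sM}\rho(t)=e^{s(\lambda-c/2)}\Big(\Pi_\lambda\rho(t)+s\,(\tilde L_k-\lambda)\Pi_\lambda\rho(t)+\cdots\Big),
$$

and the bracket is a polynomial in $s$. By (4), the product is bounded on $\mathbb R$. An exponential times a nonzero polynomial is bounded on $\mathbb R$ only if the exponent is purely imaginary and the polynomial is constant. So whenever $\Pi_\lambda\rho(t)\ne0$, we have $\operatorname{Re}\lambda=c/2$ and $(\tilde L_k-\lambda)\Pi_\lambda\rho(t)=0$. Summing over $\lambda$ shows that the range of $\rho(t)$ lies in $E=E(\tilde L_k,c)$.

For $w\perp E$ we get $\mathbb E|w^\dagger\psi(t)|^2=w^\dagger\rho(t)w=0$. Hence $\psi(t)\in E$ almost surely. This holds simultaneously for all rational $t<T$, and by continuity for all $t\in[0,T]$. $\square$

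**Proof of parts (a) and (b).** If $L_k\psi=\ell_k\psi$, then $\alpha_k$ is the deterministic constant $2\operatorname{Re}(e^{-i\phi_k}\ell_k)$. It equals its mean $\bar\alpha_k$, so $R_{\mathrm{DV}}=0$. If every $\ell_k$ is zero, then so is every $\alpha_k$, and $\mathrm{KL}_{\mathrm W}=0$. $\square$

**Proof of part (c).** We have $D(c)=0$, with $c=\bar\alpha$ in (i) and $c=0$ in (ii). By (3) and Lemma 2, almost surely $\psi(t)\in E(\tilde L_k,c_k)$ for all $k$ and $t$.

The spectrum of each $\tilde L_k$ lies on a non-vertical line through the origin of $\mathbb C$. For decay, the spectrum is $\{0\}$. For dephasing, it lies on $e^{-i\phi_k}\mathbb R$, which is non-vertical because $X_k=2\cos\phi_k\,L_k\ne0$.

Such a line has exactly one point $\lambda_k$ with real part $c_k/2$. Thus $E(\tilde L_k,c_k)=\ker(\tilde L_k-\lambda_k)$, and $L_k\psi(t)=\ell_k\psi(t)$ with the deterministic constant $\ell_k=e^{i\phi_k}\lambda_k$. Since $\psi(t)\neq0$, this constant is an eigenvalue of $L_k$, so it is zero for a decay channel. This proves (i). In (ii), $c_k=0$ gives $\lambda_k=0$ for every $k$. $\square$

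**Remarks.** (1) By Lemma 2, conclusion (c)(i) holds whenever the distinct eigenvalues of each $\tilde L_k$ have distinct real parts. Conclusion (c)(ii) holds whenever no $\tilde L_k$ has a nonzero purely imaginary eigenvalue. Both conditions hold for nilpotent operators of any order, such as a truncated annihilation operator or the collective decay operator $\sum_i\sigma_-^{(i)}$.

(2) Moody et al. observe that the converse can fail for $\tilde L=c/2+iB$ with $B$ Hermitian. This agrees with Lemma 2, since $E(\tilde L,c)$ is then the whole space.

**Heterodyne detection.** Heterodyne detection is modeled by replacing each $L_k$ with two homodyne channels $L_k/\sqrt2$, at phases $\phi_k$ and $\phi_k+\pi/2$. The regularizers are those of the resulting $2K$ channels.

**Corollary 3 (Heterodyne detection; Moody et al., 2026, Corollary 8).** *Let the $L_k$ be arbitrary and use heterodyne detection. Then $R_{\mathrm{DV}}=0$ exactly when almost every trajectory is a DFS evolution, and $\mathrm{KL}_{\mathrm W}=0$ exactly when almost every trajectory stays in $\bigcap_k\ker L_k$.*

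*Proof.* Parts (a) and (b) show that these evolutions have zero penalty. Conversely, suppose a penalty vanishes, fix $k$, and put $J=e^{-i\phi_k}L_k/\sqrt2$. The two monitored operators are $J$ and $-iJ$. Their drifts are almost everywhere equal to deterministic constants $c_1$ and $c_2$, both zero in the case of $\mathrm{KL}_{\mathrm W}$. By Lemma 2 and the linear independence of the eigenspaces of $J$, almost surely

$$
\psi(t)\in E(J,c_1)\cap E(-iJ,c_2)=\ker\!\Big(J-\frac{c_1+ic_2}{2}\Big)\qquad\text{for all }t\in[0,T].\qquad\square
$$
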